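# Poisoning Certificates from One Convexity Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a learner against corruption of both its training set and its test input. Rose and Oprea (2026) obtain such certificates for subsampling combined with feature and label noise. Their main theorem bounds the $f$-divergence between two mixtures by a grouped sum of component divergences, and noise-specific calculations then bound the components. We derive both steps from the definition of convexity. The mixture bound takes one finite Jensen inequality and a limit. The same inequality, applied at a point and its mirror image, handles Gaussian, Laplace, Uniform and flipping noise together. No likelihood-ratio law, integral representation, data-processing inequality or duality theorem is used. The argument extends to all symmetric norm-based noises and sharpens the Laplace bound for $\ell_p$ adversaries with $1<p<\infty$.

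## 1 Introduction

An attacker who can edit a few training examples, and perhaps add a trigger at test time, may change a classifier's prediction. Randomized smoothing counters this by training on randomized data and taking a vote. The vote is provably stable when the clean and corrupted inputs produce nearby distributions.

Rose and Oprea (2026), cited below as RO, measure this distance with $f$-divergences. Their main result is the *Reorganized Joint Convexity Bound* (RO, Theorem 4.1), which reduces a mixture over subsamples to a few groups of components. Its proof quotes joint convexity of $f$-divergences. That is the case of singleton groups, so it carries all the analytic content.

To obtain $\ell_p$ certificates from the theorem, one must also find the worst corruption of each component. This is the longer part of their argument. For Laplace noise it passes through hockey-stick profiles, an integral representation, a product formula and an exact two-dimensional computation with four cases.

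We ask: *can the mixture bound and the component bounds be read off from a single elementary inequality?* They can. The perspective of a convex function is subadditive. Summing over components gives the mixture bound, and summing over two mirror-image points gives the component bounds.

**Contributions.** We prove the mixture bound for every generator and arbitrary probability measures, with singular parts and infinite values allowed (Theorem 4.1). We replace the noise-specific comparisons by one reflection argument (Theorem 4.2). We then deduce the certificate (Theorem 4.3 and Corollary 4.4). The proofs assume only basic measure theory and Hölder's inequality.

Our proof of Theorem 4.1 is a streamlined version of the classical log-sum argument, and we claim no new idea there. The larger saving is in Theorem 4.2, which reuses the same inequality.

## 2 Background and related work

**Smoothing against poisoning.** Following Cohen et al. (2019), poisoning certificates were developed for bagging (Jia et al., 2021), bagging with discrete noise (Zhang et al., 2022) and Gaussian training noise (Weber et al., 2023). Dvijotham et al. (2020) introduced certification by $f$-divergences, and Saxena et al. (2026) work with privacy profiles. Norm-based smoothing noises are studied by Yang et al. (2020).

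**Joint convexity.** Standard proofs use the perspective function, data processing or a variational formula; see Csiszár and Shields (2004) and Polyanskiy and Wu (2025). We take the first route. Recovering the boundary values of a convex function by a limit from the interior is also standard (Rockafellar, 1970). Here that device removes the need for a separate treatment of singular parts in the inequality.

**Worst-case shifts.** Dominating pairs and their composition are developed by Zhu et al. (2022). Awan and Dong (2022, Theorem 4.3) find the worst $\ell_1$ shift for i.i.d. symmetric log-concave noise, and Schuchardt et al. (2024) treat Laplace mixtures under $\ell_1$ constraints. Zhang et al. (2026, Lemma 3.5) prove coordinatewise monotonicity for generalized Gaussian noise.

Mohammady et al. (2026) prove Schur convexity of a Laplace moments accountant. They bound the $\ell_2$ ball by the vector $(\sqrt j-\sqrt{j-1})_j$, which is our shift $t^\star$ for $p=2$. The only earlier proof we know of Schur convexity for every $f$-divergence of Laplace noise is that of RO (Lemmas G.5 and G.6).

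**Rearrangements.** Lemma B.1 is an instance of the two-point rearrangement method of Lorentz (1953), Baernstein and Taylor (1976) and Brock (2000); see Burchard and Hajaiej (2006, Lemmas 6.1 and 6.2). The link between sublinearity and submodularity goes back to Choquet (1954). Symmetry arguments for Schur monotonicity appear in Marshall and Olkin (1974), Eaton and Perlman (1977) and Hollander et al. (1977). Our chain of transfers is that of Hardy et al. (1934). We prove every instance that we use.

## 3 Problem statement and preliminaries

### 3.1 Learning setup

We use the model of RO. An input $w$ consists of $n$ labeled training examples and a test point, with features in $\mathbb R^d$. The mechanism $\mathcal M(w)$ draws an index sequence $U$ from a finitely supported law $\Pi$. It outputs the selected examples and the test point, with independent noise applied to each feature vector and each label.

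A measurable base predictor $G$ maps this output to a distribution over labels. The smoothed predictor returns a label maximizing $\overline G(w)=\mathbb E_{\mathcal M(w)}G$.

### 3.2 Threat model

The set $\mathcal B_\rho(w)$, for $\rho=(m_{\rm p},\varepsilon_{\rm f},\varepsilon_{\rm l},\varepsilon_{\rm te})$, contains the inputs obtained by replacing at most $m_{\rm p}\le n$ training examples and moving the test point. Each replacement moves the features by at most $\varepsilon_{\rm f}$ and the label by at most $\varepsilon_{\rm l}$. The test point moves by at most $\varepsilon_{\rm te}$. A prediction is *$\rho$-robust* at $w$ if it is constant on $\mathcal B_\rho(w)$.

### 3.3 Divergences

A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Set $f(0)=\lim_{r\downarrow0}f(r)$ and $f'(\infty)=\lim_{r\to\infty}f(r)/r$, and use the convention $0\cdot\infty=0$. The *perspective* of $f$ on $[0,\infty)^2$ is
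$$g(u,v)=v f(u/v)\quad(v>0),\qquad g(u,0)=u f'(\infty).$$
It satisfies $g(cu,cv)=c\,g(u,v)$ for $c\ge0$. If $\mu,\nu$ are probability measures with densities $u,v$ against a $\sigma$-finite measure $\lambda$, then
$$D_f(\mu\|\nu)=\int g(u,v)\,d\lambda .$$
This is the general definition in RO. A supporting line of $f$ at $1$ bounds $g(u,v)$ below by a multiple of $u-v$, so the integral exists in $[0,\infty]$.

By homogeneity, the value does not depend on $\lambda$, and a product factor common to $\mu$ and $\nu$ cancels. It is also unchanged by *relabeling*, that is, by applying one bimeasurable bijection to both measures.

## 4 Methodology

### 4.1 Bounding mixtures

**Theorem 4.1 (Mixture bound; RO, Theorem 4.1).** *Let $\mu=\sum_{j=1}^N\theta_j\mu_j$ and $\nu=\sum_{j=1}^N\theta_j\nu_j$ be mixtures of probability measures with the same weights. Partition $[N]$ into groups $J_1,\dots,J_L$. Suppose $D_f(\mu_j\|\nu_j)\le\delta_i\in[0,\infty]$ whenever $j\in J_i$. Then*
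$$D_f(\mu\|\nu)\le\sum_{i=1}^L\Theta_i\delta_i,\qquad \Theta_i=\sum_{j\in J_i}\theta_j .$$

The proof is in Appendix A.1.

### 4.2 Bounding components

**Domination.** Write $(\mu,\nu)\preceq(\mu^\star,\nu^\star)$ if
$$D_f(\mu\otimes P\,\|\,\nu\otimes Q)\le D_f(\mu^\star\otimes P\,\|\,\nu^\star\otimes Q)$$
for every generator $f$ and every pair of probability measures $P,Q$ on a common space. Taking $P=Q$ gives the relation used by RO.

Including the extra factor makes composition immediate. Domination passes to products, because we may replace one factor at a time and absorb the others into $(P,Q)$.

**Norm-based noise.** Consider additive noise with density $h(x)=H(\|x\|)$. Here $H$ is finite and nonincreasing, and the norm is invariant under permutations and sign changes of coordinates. Gaussian, Laplace and Uniform noise correspond to the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms.

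Put $h_t=h(\cdot-t)$. Moving a feature vector by $t$ produces a relabeling of the pair $(h_t,h_0)$. We abbreviate $(h_t,h_0)\preceq(h_{t'},h_0)$ to $t\preceq t'$.

**Theorem 4.2 (Dominating pairs).** *Let $h$ be a norm-based noise.*

1. *If $t'\ge0$ and, for each $j$, the $j$ largest of the $|t_i|$ sum to at most $t'_1+\dots+t'_j$, then $t\preceq t'$.*

*In parts 2–4, let $1\le p\le\infty$ and $\|t\|_p\le\varepsilon$, and put $a=1-1/p$.*

2. *We have $t\preceq t^\star$, where $t^\star_1=\varepsilon$ and $t^\star_j=\varepsilon\,(j^a-(j-1)^a)$ for $j\ge2$.*

3. *For Gaussian noise, $t\preceq\varepsilon\, d^{\max(0,1/2-1/p)}e_1$.*

4. *For Uniform noise on $[-\gamma,\gamma]^d$, put $x=\varepsilon/(2\gamma)$. Then $t\preceq2\gamma(1-e^{-\Phi})e_1$, where $\Phi=\infty$ if $x\ge1$, and otherwise*
$$\Phi=d^{\,a}x+d^{\max(0,1-2/p)}\frac{x^2}{2(1-x)}.$$

*Finally, let $\phi(y)=(1-\xi)\delta_y+\xi\,\mathrm{Unif}([K])$ be flipping noise, with $K\ge2$ and $0\le\xi\le1$.*

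5. *If $\phi$ is applied independently to the coordinates of two strings differing in at most $s$ places, the resulting pair is dominated by $(\phi(2)^{\otimes s},\phi(1)^{\otimes s})$.*

The proof is in Appendix B.

Part 2 gives $t^\star=\varepsilon e_1$ for $p=1$ and $t^\star=\varepsilon\mathbf 1$ for $p=\infty$. Both shifts are admissible, so they are exact worst cases. The same holds for $\varepsilon e_1$ when $0<p<1$, since that ball lies inside the $\ell_1$ ball. Part 3 is also exact, because its coefficient is the largest Euclidean length in the $\ell_p$ ball.

### 4.3 Certifying predictions

Let $(P,Q)$ dominate the pair of noise laws (corrupted, clean) for every admissible replacement of one example, including the trivial replacement. Let $(P_{\rm te},Q_{\rm te})$ do the same for the test point. Theorem 4.2 supplies these pairs. For joint feature and label attacks, take the product of a feature pair and a flipping pair.

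**Theorem 4.3 (Divergence bound for the mechanism).** *Let $w'\in\mathcal B_\rho(w)$, and let $I$ be a set of $m_{\rm p}$ indices containing all corrupted ones. Let $\pi_s$ be the probability that $U\sim\Pi$ has exactly $s$ entries in $I$, counted with multiplicity. For every generator $f$,*
$$D_f(\mathcal M(w')\|\mathcal M(w))\le\sum_s\pi_s\,D_f\big(P^{\otimes s}\otimes P_{\rm te}\,\big\|\,Q^{\otimes s}\otimes Q_{\rm te}\big).$$

Let $\tau_f$ be the maximum of the right side over $I$. For bagging with or without replacement, and for Poisson subsampling, the right side does not depend on $I$.

The bounds $\tau_f$ can be inserted into the convex program used by RO. The hockey-stick criterion of Dvijotham et al. (2020) also follows directly. For $\beta\ge0$, put
$$f_\beta(r)=(r-\beta)_+-(1-\beta)_+,\qquad T_\beta=\tau_{f_\beta}+(1-\beta)_+ .$$

**Corollary 4.4 (Certificate).** *Suppose $\overline G(w)_c\ge\theta_a$ and $\overline G(w)_{c'}\le\theta_b$ for all $c'\ne c$. If some $\beta,\beta'\ge0$ satisfy*
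$$\beta(1-\theta_a)+T_\beta+\beta'\theta_b+T_{\beta'}<1,$$
*then the smoothed prediction is $c$ and is $\rho$-robust at $w$.*

Both statements are proved in Appendix A.2.

**Worked example.** Take bags of size $k$ drawn with replacement, Gaussian noise of scale $\sigma$, and a clean-label $\ell_2$ adversary. After a rotation, the pair indexed by $s$ differs in only one coordinate. Hence
$$\tau_f=\sum_{s=0}^k\binom ks\Big(\frac{m_{\rm p}}n\Big)^s\Big(1-\frac{m_{\rm p}}n\Big)^{k-s}D_f\big(\mathcal N(r_s,1)\,\|\,\mathcal N(0,1)\big),\qquad r_s=\frac{\sqrt{s\varepsilon_{\rm f}^2+\varepsilon_{\rm te}^2}}{\sigma}.$$
This is the backdoor bound of RO.

## 5 Comparison with prior work

**Ingredients.** The table lists what each step uses. Numbers in the middle column refer to RO.

| Step | Rose and Oprea | This paper |
|---|---|---|
| Mixture bound | Quoted joint convexity (Lemma B.2), or data processing (Appendix E.1) | Finite Jensen inequality and a limit |
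| Comparison for all $f$ | Hockey-stick integral representation (Lemmas B.5, G.1) | Each $f$ is treated directly |
| Products | Product formula, under absolute continuity (Lemmas G.2, G.3) | The extra factor preserves a sign condition |
| Laplace monotonicity and Schur convexity | Likelihood-ratio law and a four-case computation (Theorem G.3, Lemmas G.4–G.6) | One reflection lemma |
| Uniform noise, $p\in\{1,\infty\}$ | Separate optimization (Theorem G.6) | The same reflection lemma |

**Strength.** Theorem 4.1 is RO's statement with no added hypothesis. Part 1 of Theorem 4.2 contains their Lemmas G.4 and G.6, and part 2 contains their Theorems G.7 and G.8. Part 4 is the upper bound in their Theorem G.6. We retain their short logarithm estimate for it.

For Laplace noise and $1<p<\infty$, their Theorem G.9 uses the shift with $\lceil d^a\rceil$ coordinates equal to $\varepsilon$ and the others zero. Our $t^\star$ is nonincreasing, and its prefix sums satisfy
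$$\varepsilon j^a\le\varepsilon\min(j,\lceil d^a\rceil).$$
By part 1, their shift dominates ours. Our bound therefore implies theirs for every $f$.

The difference can be large. For $p=2$,
$$\|t^\star\|_2^2\le\varepsilon^2\Big(1+\sum_{j=1}^{d-1}\frac1{4j}\Big)\le\frac{5+\ln d}{4}\,\varepsilon^2 .$$
At the MNIST dimension $d=784$ this is below $3\varepsilon^2$, whereas their shift has squared length $28\varepsilon^2$.

## 6 Conclusion

The mixture bound and the worst-case component bounds are two uses of subadditivity of the perspective. The second use needs only that the noise density is symmetric and decreases away from a mirror hyperplane. No divergence has to be computed in order to compare two corruptions.

**Limitations and open questions.** Evaluating $\tau_f$ still requires the closed forms or numerical convolutions described by RO. We do not reprove those formulas or their tightness results, and we report no experiments. For $1<p<\infty$ and $d\ge2$, the shift $t^\star$ lies outside the $\ell_p$ ball. We leave open the exact worst-case hockey-stick profile of Laplace noise in this range.

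## A Deferred proofs

### A.1 Proof of Theorem 4.1

For all $u,v\ge0$,
$$g(u,v)=\lim_{\eta\downarrow0}\,(v+\eta)\,f\Big(\frac{u+\eta}{v+\eta}\Big).\tag{1}$$
This is continuity of $f$ when $u,v>0$. On the two axes it is the definition of $f(0)$ and $f'(\infty)$, and at the origin it is $f(1)=0$.

**Lemma A.1 (Subadditivity).** *For finitely many $c_j,u_j,v_j\ge0$,*
$$g\Big(\sum_jc_ju_j,\ \sum_jc_jv_j\Big)\le\sum_jc_j\,g(u_j,v_j).$$

*Proof.* Discard the terms with $c_j=0$. If none remain, both sides vanish. Otherwise write $u=\sum c_ju_j$, $v=\sum c_jv_j$ and $C=\sum c_j$. For $\eta>0$, the weights $c_j(v_j+\eta)/(v+C\eta)$ sum to one, so convexity of $f$ gives
$$(v+C\eta)\,f\Big(\frac{u+C\eta}{v+C\eta}\Big)\le\sum_jc_j\,(v_j+\eta)\,f\Big(\frac{u_j+\eta}{v_j+\eta}\Big).$$
Let $\eta\downarrow0$ and use (1). ∎

*Proof of Theorem 4.1.* Let $u_j,v_j$ be the densities of $\mu_j,\nu_j$ against $\lambda=\sum_j(\mu_j+\nu_j)$. Apply Lemma A.1 pointwise and integrate:
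$$D_f(\mu\|\nu)=\int g\Big(\sum_j\theta_ju_j,\sum_j\theta_jv_j\Big)d\lambda\le\sum_j\theta_j\int g(u_j,v_j)\,d\lambda\le\sum_i\Theta_i\delta_i .\qquad∎$$

**Rényi divergences.** Let $\alpha>0$, $\alpha\ne1$, and take $f(r)=\pm(r^\alpha-1)$ with the sign of $\alpha-1$. Then $D_f=\pm(e^{(\alpha-1)D_\alpha}-1)$ is an increasing function of the Rényi divergence $D_\alpha$. If the $\delta_i$ bound the component Rényi divergences, Theorem 4.1 therefore gives RO's Corollary D.1:
$$D_\alpha(\mu\|\nu)\le\frac1{\alpha-1}\log\sum_i\Theta_ie^{(\alpha-1)\delta_i}.$$

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Both $\mathcal M(w')$ and $\mathcal M(w)$ are mixtures over $U$ with weights $\Pi(U)$. For fixed $U$, the component pair is a product over the entries of $U$ and the test point.

Entries outside $I$ give common factors, which cancel. Each of the $s$ entries in $I$ gives a pair dominated by $(P,Q)$, and the test pair is dominated by $(P_{\rm te},Q_{\rm te})$. Since domination passes to products, the component divergence is at most $D_f(P^{\otimes s}\otimes P_{\rm te}\|Q^{\otimes s}\otimes Q_{\rm te})$. Apply Theorem 4.1, grouping by $s$. ∎

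*Proof of Corollary 4.4.* Fix $w'\in\mathcal B_\rho(w)$, and let $u,v$ be densities of $\mu=\mathcal M(w')$ and $\nu=\mathcal M(w)$. For any measurable $F$ with values in $[0,1]$,
$$\mathbb E_\mu F-\beta\,\mathbb E_\nu F\le\int(u-\beta v)_+\,d\lambda=D_{f_\beta}(\mu\|\nu)+(1-\beta)_+\le T_\beta .$$
Use this with $(F,\beta)=(1-G_c,\beta)$ and with $(G_{c'},\beta')$, and add:
$$1-\overline G(w')_c+\overline G(w')_{c'}\le\beta(1-\theta_a)+T_\beta+\beta'\theta_b+T_{\beta'}<1 .$$
Thus $c$ is the unique maximizer of $\overline G(w')$. ∎

## B Finding dominating pairs

### B.1 Swapping two points

We identify measures with their densities. The first lemma says that two densities ordered alike on each pair of points move further apart when one of them is swapped.

**Lemma B.1 (Swap).** *Let $R$ be a measurable involution preserving $\lambda$. If probability densities $u,v$ satisfy $(u-u\circ R)(v-v\circ R)\ge0$ everywhere, then $(u,v)\preceq(u\circ R,v)$.*

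*Proof.* The hypothesis survives tensoring $u,v$ with any other pair of densities and replacing $R$ by $R\times\mathrm{id}$. It therefore suffices to prove $D_f(u\|v)\le D_f(u\circ R\|v)$.

At a fixed point, let $A,A',B,B'$ be the values of $u,\ u\circ R,\ v,\ v\circ R$. We claim that
$$g(A,B)+g(A',B')\le g(A',B)+g(A,B').\tag{2}$$
This is an equality if $A=A'$ or $B=B'$. Otherwise, by the hypothesis and symmetry, we may assume $A>A'$ and $B>B'$. The numbers
$$c_1=\frac{A(B-B')}{AB-A'B'},\qquad c_2=\frac{B(A-A')}{AB-A'B'}$$
lie in $[0,1]$ and satisfy
$$\begin{aligned}(A,B)&=c_1(A',B)+c_2(A,B'),\\(A',B')&=(1-c_1)(A',B)+(1-c_2)(A,B').\end{aligned}$$
Applying Lemma A.1 to both lines and adding proves (2).

Now integrate (2). Since $R$ is an involution preserving $\lambda$, the left side gives $2D_f(u\|v)$ and the right side gives $2D_f(u\circ R\|v)$. ∎

**Lemma B.2 (Reflection).** *Let $h$ be a norm-based noise, and let $e$ be a Euclidean unit vector such that reflection in $e^\perp$ preserves the norm defining $h$. If $t'-t$ is a multiple of $e$ and $|\langle t,e\rangle|\le|\langle t',e\rangle|$, then $t\preceq t'$.*

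*Proof.* For $y\perp e$, the map $s\mapsto\|y+se\|$ is convex and even. Hence $h(y+se)$ is a nonincreasing function of $|s|$.

Choose the sign of $e$ so that $\langle t',e\rangle\ge0$, and put $m=\langle t+t',e\rangle/2$. Then $m\ge\langle z,e\rangle$ for both $z=0$ and $z=t$. Let $R$ be reflection in the hyperplane $\langle x,e\rangle=m$. It exchanges $t$ and $t'$, so $h_t\circ R=h_{t'}$.

For $z\in\{0,t\}$, the vectors $x-z$ and $Rx-z$ have the same component orthogonal to $e$, and
$$\langle Rx-z,e\rangle^2-\langle x-z,e\rangle^2=4\,(m-\langle x,e\rangle)\,(m-\langle z,e\rangle).$$
So for both values of $z$, the difference $h_z(x)-h_z(Rx)$ is nonnegative when $\langle x,e\rangle\le m$ and nonpositive otherwise. Apply Lemma B.1 with $u=h_t$ and $v=h_0$. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** Signed permutations preserve $h$, so after relabeling we may assume $t_1\ge\dots\ge t_d\ge0$. We move $t'$ to $t$ by steps that descend in the order $\preceq$.

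Suppose $t'_j<t_j$ for some $j$, and take the least such $j$. The prefix inequality at $j$ gives an $i<j$ with $t'_i>t_i$. Put
$$\delta=\min(t'_i-t_i,\ t_j-t'_j),\qquad t''=t'-\delta(e_i-e_j).$$
Then $t''_i\ge t_i\ge t_j\ge t''_j$, so $0\le t''_i-t''_j\le t'_i-t'_j$. Lemma B.2 with $e=(e_i-e_j)/\sqrt2$ gives $t''\preceq t'$.

The prefix inequalities hold for $t''$ as well. Only prefixes ending at some $l$ with $i\le l<j$ change. By minimality of $j$, each of these had slack at least $t'_i-t_i\ge\delta$.

Since $t''$ agrees with $t$ in more coordinates than $t'$ does, at most $d$ such steps reach a vector that is coordinatewise at least $t$. Lower its coordinates to those of $t$ one at a time, using Lemma B.2 with $e=e_i$.

**Part 2.** By Hölder's inequality, any $j$ of the $|t_i|$ sum to at most $\varepsilon j^a=t^\star_1+\dots+t^\star_j$. Apply part 1.

**Part 3.** Let $t'$ be the stated shift, so that $\|t\|_2\le\|t'\|_2$. If $t\ne t'$, take $e$ parallel to $t'-t$. The components of $t$ and $t'$ orthogonal to $e$ agree, so $|\langle t,e\rangle|\le|\langle t',e\rangle|$. Every reflection preserves the Euclidean norm, so Lemma B.2 applies.

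**Part 4.** Put $x_i=|t_i|/(2\gamma)$ and $\omega=1-\prod_i(1-x_i)_+$. The densities $h_t$ and $h_0$ are the same constant on two cubes that share a fraction $1-\omega$ of their volume. All their divergences, with or without an extra factor, therefore depend only on $\omega$. The shift $2\gamma\omega e_1$ has the same overlap, so by part 1 it suffices to show $\omega\le1-e^{-\Phi}$.

This is trivial if $x\ge1$. Otherwise each $x_i\le x<1$, and the logarithmic series and Hölder's inequality give
$$-\log(1-\omega)=\sum_i-\log(1-x_i)\le\sum_ix_i+\frac{\sum_ix_i^2}{2(1-x)}\le\Phi .$$

**Part 5.** A changed coordinate gives a relabeling of $(\phi(2),\phi(1))$. An unchanged coordinate gives a common factor, which may be removed or inserted freely. It remains to check that $(\phi(1),\phi(1))\preceq(\phi(2),\phi(1))$. This is Lemma B.1 with $u=v=\phi(1)$ and $R$ the transposition of the symbols $1$ and $2$. Taking products completes the proof. ∎
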